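\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Zb}{\bar{\tilde Z}}
\newcommand{\dN}{\tilde N(de,dt)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A General Maximum Principle for Progressive Control of Fully Coupled Forward-Backward Systems with Jumps by Recoupling the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study progressive optimal control of fully coupled forward-backward stochastic systems with jumps, in any dimension and with an arbitrary Borel control domain. The jump measure is finite, the coefficients are deterministic with bounded continuous first derivatives, and the system is well posed in $L^2$ uniformly in the control. Under these assumptions alone we prove two necessary conditions that use no second-order adjoint equation. The first is a minimum condition over the variations whose Brownian coefficients are obtained from the optimal ones by a common linear change of the noise. The second is a pointwise minimum condition at every jump whose mark is not an atom of the jump measure; it addresses a question of Wang, Si and Shi. If the coefficients also have bounded continuous second derivatives and the first-order adjoint system has a bounded solution, the restriction on the Brownian coefficients is removed. For a scalar backward component, and where the forward adjoint process is positive, this gives the inequality of Wang, Si and Shi with zero replaced by an explicit nonnegative quadratic form. Examples show that the new conditions are strictly stronger.

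\section{Introduction}

When the control domain is not convex and the diffusion is controlled, the stochastic maximum principle of Peng \cite{Peng} involves a first-order adjoint pair $(p,q)$ and a second-order adjoint process $P$. For forward-backward systems, Yong \cite{Yong} and Wu \cite{Wu13} obtained conditions with additional multipliers by regarding $Z$ as a control. Hu \cite{Hu} found the adjoint equations for recursive utilities. Hu, Ji and Xue \cite{HJX,HJXnote} treated fully coupled systems, where the change of $Z$ during a spike solves an algebraic equation. They need estimates in $L^\beta$ for $\beta>2$, and they assume that $q$ is bounded or that the diffusion is linear in $z$.

Controlled jumps with a nonconvex domain were first considered by Tang and Li \cite{TL}. Song, Tang and Wu \cite{STW} introduced progressive controls and a spike variation that avoids the jump times; see also Zheng and Shi \cite{ZS}. For convex domains, conditions at the jump times were given by Song and Wu \cite{SW} and by Chen, Du, Huang and Wu \cite{CDHW}. Recently Ma, Meng and Tang \cite{MMT} showed that the quadratic jump term of \cite{TL} can fail. For predictable control of forward equations with smooth, possibly random, coefficients, they replaced it by an increment of the random field which gives the remaining cost when the optimal control process is kept frozen.

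Our starting point is the theorem of Wang, Si and Shi \cite[Theorem 3.1]{WSS} on progressive control of a fully coupled {\it forward-backward stochastic differential equation with Poisson jumps} (FBSDEP). It concerns scalar, weakly coupled systems with deterministic $C^2$ coefficients. The jump coefficient may not depend on $Z$, and the first-order adjoint processes are assumed bounded. The theorem says nothing at the jump times, and the authors ask for a condition there.

We improve both the hypotheses and the conclusion. Our standing assumptions are a finite jump measure, a Borel control domain, deterministic $C^1$ coefficients with bounded derivatives, and $L^2$ well-posedness uniformly in the control. All dimensions are arbitrary, the coupling need not be weak, and the jump coefficient may depend on $Z$. Theorem \ref{main} and its corollaries give the following.

\begin{enumerate}
\item {\it A minimum condition without $P$.} It needs neither second derivatives nor bounded adjoint processes. It applies to variations whose Brownian coefficients are $(\bar\sigma A,\bar ZA)$ for some matrix $A$. In the scalar setting of \cite{WSS} it covers all the variations considered there, wherever $\bar\sigma$ and the forward adjoint process $\gamma$ are nonzero.
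\item {\it A minimum condition at the jump times.} It holds under the standing assumptions at all nonatomic marks. It compares the optimal jump with every jump after which the system can be continued by some control. One special case involves only the optimal trajectory and the first-order adjoint processes.
\item {\it A sharper inequality with $P$.} Assume also bounded continuous second derivatives and bounded first-order adjoint processes, as in \cite{WSS}. We obtain a family of inequalities indexed by $A$. The member $A=I$ is the inequality of \cite{WSS} multiplied by $\gamma$, which is taken to be positive there (see Remark \ref{compare}). In the scalar case with $\gamma>0$ and $\bar\sigma\ne0$, optimizing in $A$ replaces $P$ by $q/\bar\sigma\leqslant P$. The gain is strict even for Peng's problem.
\end{enumerate}

A spike variation returns to the old control process after the spike. Instead, we return to the optimal trajectory driven by another copy of the noise, coupled with the true noise so that it absorbs the effect of the spike. We never solve the perturbed FBSDEP. We construct processes which satisfy it up to a small residual, and pair that residual with the adjoint process.

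Several ingredients are known. Fast switching between two controls is the chattering method for relaxed controls and martingale measures \cite{ENJ,Mel}. Leaving $Z$ free and penalizing the defect is in the spirit of \cite{Yong,Wu13}. The relation $Y^1=pX^1$ and the algebraic equation for $z$ come from \cite{Hu,HJX,WSS}. We also use the Girsanov variation of Bismut \cite{Bis}, the orthogonal dilation of Halmos \cite{Hal}, and sup-convolutions \cite{LL}. When a smooth value function $V$ exists, dynamic programming gives $\bar Z=V_x\bar\sigma$, $q=V_{xx}\bar\sigma$ and a minimum condition containing $V_{xx}$; for this and for nonsmooth relations between $P$ and $V$, see \cite{Zhou}, \cite[Chapter 5]{YZ} and \cite{NSW,HJX20}. For forward diffusions the inequality $\operatorname{tr}\bar\sigma^\top(P\bar\sigma-q)\geqslant0$ also belongs to that theory. Our proofs use no value function and no comparison theorem. Neither is available in general here (Remarks \ref{compare} and \ref{vector}).

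Section 2 formulates the problem and gives the basic estimate. Section 3 derives the maximum principle and compares it with earlier results. Section 4 contains concluding remarks. The technical proofs are collected in the Appendix.

{\it Notations.}\quad Inner products and norms in Hilbert spaces are written $\ip{\cdot}{\cdot}$ and $|\cdot|$. For matrices, $\ip{A}{B}=\operatorname{tr}A^\top B$, and $A^+$ is the Moore--Penrose inverse. In integrands and in statements that hold $dt\otimes d\Pb$-a.e., c\`adl\`ag processes are evaluated at $t-$. The constant $C$ may change from line to line.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Fix $T>0$, a Borel set $\mathbf U\subset\R^k$ and a point $u_0\in\mathbf U$. Let $\nu$ be a finite measure on a Polish space $\cE$. On $(\Omega,\mathcal F,\Pb)$ let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure with intensity $\nu(de)dt$. Its atoms are $(T_j,e_j)$ and its compensated measure is $\tilde N$. Let $(\mathcal F_t)$ be the augmented filtration of $(W,N)$, with predictable $\sigma$-field $\mathscr P$. We write $\tilde z^\nu=\int_\cE\tilde z\,d\nu$. The state $(X,Y)\in\R^n\times\R^l$ satisfies
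\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(t,X_t,Y_t,Z_t,\tilde Z_t^\nu,u_t)dt+\sigma(t,X_t,Y_t,Z_t,\tilde Z^\nu_t,u_t)dW_t\\
&\quad+\int_\cE f(t,X_{t-},Y_{t-},Z_t,\tilde Z_t(e),u_t,e)\dN,\\
-dY_t&=g(t,X_t,Y_t,Z_t,\tilde Z^\nu_t,u_t)dt-Z_tdW_t-\int_\cE\tilde Z_t(e)\dN,\\
X_0&=x_0,\qquad Y_T=\phi(X_T).
\end{aligned}\right.
\end{equation}
Our $Z_t$ is the quantity $\int_\cE Z_{(t,e)}\nu(de)$ of \cite{WSS}, which is all that enters the system there.

\medskip\noindent{\bf (H1)} The functions $b,\sigma,f,g,\phi$ are deterministic and Borel. They are continuously differentiable in the state arguments $(x,y,z,\tilde z)$, with uniformly bounded derivatives. When these arguments vanish, the functions are bounded by $C(1+|u|)$.
\medskip

A progressive control $u$ acts through a predictable process $v$ and a $\mathscr P\otimes\mathscr B(\cE)$-measurable process $w$, both $\mathbf U$-valued, such that
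\[
u=v\quad dt\otimes d\Pb\text{-a.e.},\qquad u_{T_j}=w_{T_j}(e_j)\quad\text{a.s. on }\{T_j\leqslant T\}.
\]
Indeed, by martingale representation, a bounded $\mathcal F_{T_j}$-measurable variable equals $M_{T_j-}+K_{T_j}(e_j)$ on $\{T_j\leqslant T\}$, with $M$ a martingale and $K$ predictable. Applying this to a bounded injective function of $u_{T_j}$ defines $w$ on $(T_{j-1},T_j]$. Conversely, every pair $(v,w)$ comes from a progressive control. The jump integral in \eqref{state}, in the sense of \cite{STW}, is the ordinary integral with $w_t(e)$ in place of $u_t$.

We therefore call $a=(v,w)\in\mathbb U\triangleq\mathbf U\times L^2(\nu;\mathbf U)$ an {\it action}, and put $a_0=(u_0,u_0)$. The set $\mathbb U$ is a Borel subset of a separable Hilbert space. Let
\[
\mathbb V=\R^n\times\R^l\times\R^{l\times d}\times L^2(\nu;\R^l),\qquad
\mathbb W=\R^n\times\R^l\times\R^{n\times d}\times L^2(\nu;\R^n).
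\]
For $\theta=(x,y,z,\tilde z)\in\mathbb V$ define $\Psi(t,\theta,a)=(b,g,\sigma,f)\in\mathbb W$. Here $b,g,\sigma$ are evaluated at $(t,x,y,z,\tilde z^\nu,v)$, and $f$ stands for $e\mapsto f(t,x,y,z,\tilde z(e),w(e),e)$. The map $\Psi$ is Borel, and Lipschitz in $\theta$ with a uniform constant $L$. An {\it admissible control} is a predictable $\mathbb U$-valued process with $\E\int_0^T|\Psi(t,0,a_t)|^2dt<\infty$.

A {\it trial pair} is a process with deterministic initial value and square-integrable predictable coefficients, of the form
\begin{equation}\label{trial}
dX=\alpha\,dt+\Sigma\,dW+\int_\cE\Phi\,\dN,\qquad -dY=\beta\,dt-Z\,dW-\int_\cE\tilde Z\,\dN.
\end{equation}
Put $\theta=(X,Y,Z,\tilde Z)$ and $\chi=(\alpha,\beta,\Sigma,\Phi)$. The {\it residual} of the pair under a control $a$ is
\begin{equation}\label{res}
R_t=\Psi(t,\theta_t,a_t)-\chi_t,\qquad R_\phi=\phi(X_T)-Y_T,\qquad \|R\|^2=\E|R_\phi|^2+\E\int_0^T|R_t|^2dt.
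\end{equation}
A solution of \eqref{state} is a trial pair with $X_0=x_0$ and zero residual. We assume well-posedness in $L^2$.

\medskip\noindent{\bf (H2)} For each admissible $a$, \eqref{state} has a solution $\theta^a$. There is a constant $C_0>0$, independent of $a$, such that every trial pair with $X_0=x_0$ satisfies
\begin{equation}\label{stab}
\E|X_T^a-X_T|^2+\E\int_0^T|\theta^a_t-\theta_t|^2dt\leqslant C_0\|R\|^2.
\end{equation}

The solution is then unique. Taking expectations in the backward equations gives also $|Y_0^a-Y_0|\leqslant C\|R\|$. Fix $c\in\R^l$, with $c=1$ if $l=1$.

\medskip\noindent{\bf Problem.} Minimize $J(a)=\ip{c}{Y_0^a}$ over the admissible controls.

\begin{myrem}
Replace $v_t$ and $w_t(e)$ by $u_0$ where their norms exceed $j$. The residual of $\theta^a$ under this control tends to zero by dominated convergence, so the costs converge to $J(a)$. Hence a control which is optimal in a smaller class containing the bounded controls, such as the class in \cite{WSS}, is optimal in ours.
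\end{myrem}

We next describe where the system may be sent by a jump. Let $\cA^0$ be the set of $(s,x,y)$, $s<T$, for which some admissible control gives a square-integrable solution on $[s,T]$ of the two equations in \eqref{state}, with $(X_s,Y_s)=(x,y)$ and $Y_T=\phi(X_T)$. The {\it attainable set} is
\begin{equation}\label{att}
\cA=\bigcap_{\delta>0}\ \bigcup_{(s,x,y)\in\cA^0}(s-\delta,s)\times B_\delta(x,y),
\end{equation}
where $B_\delta$ denotes an open ball. It is a deterministic $G_\delta$ set. No well-posedness on subintervals is assumed.

\begin{mylem}\label{cont}
Let {\bf(H1)} hold.

{\rm(1)} Let $(X,Y)$ be a square-integrable solution on $[s,T]$, for any admissible control and any initial value. Then a.s. $(t,X_t,Y_t)\in\cA$ for all $t\in[s,T)$.

{\rm(2)} Enlarge the space and the filtration in any way that keeps $W$ Brownian and keeps the compensator of $N$. Let $\tau$ be a stopping time. Let $S$ be a square-integrable vector, measurable at time $\tau$, with $(\tau,S)\in\cA$ a.s. on $\{\tau<T\}$. For each $\epsilon>0$ there are a control and a pair \eqref{trial} on $[\tau,T]$, starting from $S$, such that
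\[
\E\Big[1_{\{\tau<T\}}\Big(|R_\phi|^2+\int_\tau^T|R_t|^2dt\Big)\Big]\leqslant\epsilon .
\]
\end{mylem}

See the Appendix for the proof.

\subsection{$L^2$-estimates for fully coupled FBSDEPs}

Assumption {\bf(H2)} covers weak coupling, as in \cite[Proposition 2.1]{WSS}, and also strongly coupled systems.

\begin{mypro}\label{wp}
Under {\bf(H1)}, each of the following conditions implies {\bf(H2)}.

{\rm(1)} The derivatives of $b,\sigma,f$ in $(y,z,\tilde z)$ are small enough in terms of $T$, $\nu(\cE)$ and the other derivative bounds.

{\rm(2)} We have $l=n$ and, for some $\mu>0$ and all $(t,a)$, the increments of the coefficients satisfy
\[
\ip{(-\Delta g,\Delta b,\Delta\sigma,\Delta f)}{\Delta\theta}\leqslant-\mu|\Delta\theta|^2,\qquad \ip{\Delta\phi}{\Delta x}\geqslant\mu|\Delta x|^2 .
\]
\end{mypro}

The proof is recalled in the Appendix. We now bound the optimal cost by means of trial pairs. A {\it dual pair} is a process with square-integrable predictable coefficients of the form
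\begin{equation}\label{dual}
\begin{aligned}
d\gamma&=\ell_y\,dt+\ell_z\,dW+\int_\cE\ell_{\tilde z}\,\dN,\qquad \gamma_0=c,\\
-dm&=\ell_x\,dt-r\,dW-\int_\cE\tilde r\,\dN,\qquad m_0\in\R^n.
\end{aligned}
\end{equation}
Put $\eta=(m,\gamma,r,\tilde r)\in\mathbb W$ and $\ell=(\ell_x,\ell_y,\ell_z,\ell_{\tilde z})\in\mathbb V$. For a trial pair with $X_0=0$, It\^o's formula gives
\begin{equation}\label{ito}
\ip{c}{Y_0}+\E\big[\ip{m_T}{X_T}-\ip{\gamma_T}{Y_T}\big]=\E\int_0^T\big(\ip{\eta}{\chi}-\ip{\ell}{\theta}\big)dt .
\end{equation}
Define $H(t,\theta,a,\eta)=\ip{\eta}{\Psi(t,\theta,a)}$ and, for $\kappa>0$,
\begin{align*}
H^\kappa(t,\theta,a,\eta,\ell)&=\sup_{\Delta\in\mathbb V}\big\{H(t,\theta+\Delta,a,\eta)-H(t,\theta,a,\eta)-\ip{\ell}{\Delta}-\kappa|\Delta|^2\big\},\\
\phi^\kappa(x,\gamma,m)&=\sup_{\Delta\in\R^n}\big\{\ip{\gamma}{\phi(x+\Delta)-\phi(x)}-\ip{m}{\Delta}-\kappa|\Delta|^2\big\}.
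\end{align*}
Let $\varrho(a,a')=1_{\{v\ne v'\}}+\nu(w\neq w')$. By dominated convergence, for each $t$ the gradient $\nabla_\theta H$ is jointly continuous in $(\theta,a,\eta)$ when $\mathbb U$ carries the metric $\varrho$. Also $|\nabla_\theta H|\leqslant L|\eta|$. The first supremum may thus be restricted to $|\Delta|\leqslant(L|\eta|+|\ell|)/\kappa$. It follows that $H^\kappa$ is Borel, is continuous in $(\theta,\eta,\ell)$, and satisfies
\begin{equation}\label{env}
0\leqslant\kappa H^\kappa\leqslant\frac14\sup_{|\Delta|\leqslant(L|\eta|+|\ell|)/\kappa}|\nabla_\theta H(t,\theta+\Delta,a,\eta)-\ell|^2\leqslant C(|\eta|^2+|\ell|^2).
\end{equation}
The same holds for $\phi^\kappa$, with $\phi_x(x+\Delta)^\top\gamma-m$ in place of $\nabla_\theta H-\ell$.

We need trial pairs that use two actions at once. Let $0<\lambda<1$, $\lambda_0=1-\lambda$ and $\lambda_1=\lambda$. Take any probability space with the augmented filtration of independent $W,W',N^0,N^1$. Here $W,W'$ are $d$-dimensional Brownian motions and $N^i$ is Poisson with intensity $\lambda_i\nu(de)dt$. Let
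\[
(W^0,W^1)=\int_0^\cdot O_t\,d(W,W')_t,
\]
where $O$ is a predictable process of orthogonal $2d\times2d$ matrices. A {\it mixed system of weight $\lambda$} consists of two predictable actions $a^0,a^1$ and two sets of square-integrable predictable coefficients for \eqref{trial} and \eqref{dual}. They define a single process $(X,Y,\gamma,m)$, with $X_0=x_0$ and $\gamma_0=c$, by the replacements
\[
h\,dt\to\sum_i\lambda_ih^idt,\qquad h\,dW\to\sum_i\sqrt{\lambda_i}\,h^idW^i,\qquad h\,\tilde N\to\sum_ih^i\tilde N^i .
\]
Each {\it regime} $i\in\{0,1\}$ has its own $\theta^i,\chi^i,\eta^i,\ell^i$ and $R^i=\Psi(t,\theta^i,a^i)-\chi^i$. We write
\[
[F]=\sum_i\lambda_i\,\E\int_0^TF^i_tdt,\qquad \|R\|^2=\E|R_\phi|^2+[\,|R|^2],\qquad \mathcal D=\E\ip{\gamma_T}{R_\phi}+[\ip{\eta}{R}].
\]
An action, a trial pair with $X_0=x_0$ and a dual pair, on any space filtered by a copy of $(W,N)$, count as a mixed system of weight $0$.

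\begin{mypro}\label{basic}
Let {\bf(H1)--(H2)} hold. Every mixed system with $\|R\|<\infty$ satisfies, for all $\kappa>0$,
\begin{equation}\label{basicineq}
\inf J\leqslant\ip{c}{Y_0}+\mathcal D+\kappa C_0\|R\|^2+\E\phi^\kappa(X_T,\gamma_T,m_T)+[H^\kappa].
\end{equation}
\end{mypro}

This too is proved in the Appendix.

\section{General maximum principle}

In this section {\bf(H1)--(H2)} hold and $\bar a=(\bar v,\bar w)$ is optimal, with trajectory $\bar\theta=(\bar X,\bar Y,\bar Z,\Zb)$. We write $\bar\Psi=(\bar b,\bar g,\bar\sigma,\bar f)=\Psi(t,\bar\theta,\bar a)$, and $D\bar\Psi$ for the G\^ateaux derivative in $\theta$ at this point.

\begin{mylem}\label{adj}
There is a square-integrable solution $\bar\eta=(m,\gamma,r,\tilde r)$ of the adjoint system
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
d\gamma&=H_y\,dt+H_z\,dW+\int_\cE H_{\tilde z}\,\dN,&\gamma_0&=c,\\
-dm&=H_x\,dt-r\,dW-\int_\cE\tilde r\,\dN,&m_T&=\phi_x(\bar X_T)^\top\gamma_T,
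\end{aligned}\right.
\end{equation}
where $\bar\ell=(H_x,H_y,H_z,H_{\tilde z})=\nabla_\theta H(t,\bar\theta,\bar a,\bar\eta)$.
\end{mylem}

The proof is given in the Appendix. Fix any such solution. Let $H_\nu\in\R^l$ be the gradient of $\ip mb+\ip\gamma g+\ip r\sigma$ in the argument $\tilde z^\nu$ along the optimal trajectory, and put
\begin{equation}\label{M}
M=\bar\sigma^\top r-\bar Z^\top H_z\in\R^{d\times d}.
\end{equation}
All our variations are evaluated by the next lemma.

\begin{mylem}\label{var}
For a sequence $\epsilon\downarrow0$, consider mixed systems with weights tending to zero. Suppose that they are defined on a fixed extension of $(\Omega,\mathcal F,\Pb)$, under probabilities $\Pb^\epsilon\leqslant2\Pb$ equivalent to $\Pb$. Suppose that $Y_0=\bar Y_0$, that the dual process is the solution $(\gamma,m)$ of \eqref{adjoint}, and that

{\rm(a)} $\|R\|=O(\epsilon)$, and $|\eta^i|+|\ell^i|\leqslant C|\bar\eta|$ in each regime;

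{\rm(b)} $X_T\to\bar X_T$ in probability, while $(\theta^0,\eta^0,\ell^0)\to(\bar\theta,\bar\eta,\bar\ell)$ and $\varrho(a^0,\bar a)\to0$ in measure $dt\otimes d\Pb$.

\noindent Then $\liminf\mathcal D/\epsilon\geqslant0$.
\end{mylem}

\begin{proof}
Fix $\delta>0$ and take $\kappa=\delta/\epsilon$ in \eqref{basicineq}. Since $\inf J=\ip c{\bar Y_0}$,
\[
0\leqslant\mathcal D/\epsilon+C\delta+\delta^{-1}\big(\E^\epsilon(\kappa\phi^\kappa)+[\kappa H^\kappa]\big).
\]
By \eqref{env} and (a), $\kappa H^\kappa\leqslant C|\bar\eta|^2$ in both regimes. The contribution of regime $1$ therefore vanishes with its weight. In regime $0$, \eqref{env}, (b) and the continuity of $\nabla_\theta H$ give $\kappa H^\kappa\to0$ in measure, hence in $L^1$. In the same way $\kappa\phi^\kappa\to0$ in $L^1$. Let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

The first variation shifts and rotates the Brownian motion.

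\begin{mylem}\label{sym}
We have $\bar Z^\top\gamma=\bar\sigma^\top m$ and $M=M^\top$, $dt\otimes d\Pb$-a.e.
\end{mylem}

\begin{proof}
Fix $s<s'\leqslant T$ and $j\geqslant1$. Let $h\in\R^d$ and the skew-symmetric matrix $\Theta$ be bounded and $\mathcal F_s$-measurable. Put $\rho=s'\wedge\inf\{t\geqslant s:|W_t-W_s|\geqslant j\}$ and $\iota=1_{(s,\rho]}$. Define $W^\epsilon$ and $\Pb^\epsilon$ by
\[
dW=e^{\epsilon\iota\Theta}dW^\epsilon+\epsilon\iota h\,dt,\qquad
\frac{d\Pb^\epsilon}{d\Pb}=\exp\Big(\epsilon\ip h{W_\rho-W_s}-\frac{\epsilon^2}2|h|^2(\rho-s)\Big).
\]
The density tends to $1$ uniformly. Under $\Pb^\epsilon$ the pair $(W^\epsilon,N)$ is a copy of $(W,N)$. It generates $(\mathcal F_t)$: the process $e^{\epsilon\Theta}(W^\epsilon_t-W^\epsilon_s)+\epsilon h(t-s)$ equals $W_t-W_s$ until $\rho$, so it determines $\rho$ and then $W$.

Rewrite $(\bar X,\bar Y,\gamma,m)$ in terms of $W^\epsilon$, and keep the action $\bar a$. This is a system of weight $0$ with
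\[
Z=\bar Ze^{\epsilon\iota\Theta},\qquad \Sigma=\bar\sigma e^{\epsilon\iota\Theta},\qquad \alpha=\bar b+\epsilon\iota\bar\sigma h,\qquad \beta=\bar g-\epsilon\iota\bar Zh .
\]
Its terminal residual is zero. By dominated convergence,
\[
R/\epsilon\to\iota\big\{D\bar\Psi(0,0,\bar Z\Theta,0)-(\bar\sigma h,-\bar Zh,\bar\sigma\Theta,0)\big\}\quad\text{in }L^2 .
\]
The dual coefficients change by $O(\epsilon|\bar\eta|)$. Lemma \ref{var} gives
\[
\E\int_s^\rho\big(\ip{\bar Z^\top\gamma-\bar\sigma^\top m}{h}-\ip M\Theta\big)dt\geqslant0 .
\]
Let $j\to\infty$. Since $s,s',h,\Theta$ are arbitrary, both assertions follow.
\end{proof}

The following assumption is used only where it is named. It is the multidimensional form of the smoothness assumption and of assumption (H2) in \cite{WSS}, together with the boundedness of $K_1,K_2$ used there.

\medskip\noindent{\bf (H3)} The coefficients have bounded continuous second derivatives in the state arguments. Moreover, there are bounded $\R^{l\times n}$-valued processes $p$ (adapted) and $q_j,\tilde q(e),K_{1,j},K_2(e)$ (predictable), $1\leqslant j\leqslant d$, which solve the first-order adjoint system
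\begin{equation}\label{riccati}
\left\{\begin{aligned}
-dp&=\Big(\mathsf g+p\,\mathsf b+\sum_jq_j\mathsf s_j+\int_\cE\tilde q\,\mathsf f\,d\nu\Big)dt-\sum_jq_jdW_j-\int_\cE\tilde q\,\dN,\\
p_T&=\phi_x(\bar X_T),\qquad K_{1,j}=q_j+p\,\mathsf s_j,\qquad K_2=\tilde q+(p+\tilde q)\mathsf f .
\end{aligned}\right.
\end{equation}
Here $W_j$ are the components of $W$, and the bounded matrices $\mathsf b,\mathsf g,\mathsf s_j,\mathsf f(e)$ are defined by
\[
\Xi x=\big(x,px,(K_{1,j}x)_j,K_2x\big)\in\mathbb V,\qquad D\bar\Psi\,\Xi x=\big(\mathsf bx,\mathsf gx,(\mathsf s_jx)_j,\mathsf fx\big),\qquad x\in\R^n.
\]

Under {\bf(H3)}, let $\mathsf H$ be the symmetric matrix with $\ip{\mathsf Hx}{x}=\frac{d^2}{d\epsilon^2}H(t,\bar\theta+\epsilon\,\Xi x,\bar a,\bar\eta)|_{\epsilon=0}$. Then $|\mathsf H|\leqslant C|\bar\eta|$. The second-order adjoint equation is
\begin{equation}\label{second}
\left\{\begin{aligned}
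-d\Pi&=\Big\{\mathsf H+\mathsf b^\top\Pi+\Pi\mathsf b+\sum_j\big(\mathsf s_j^\top\Pi\mathsf s_j+\mathsf s_j^\top\Lambda_j+\Lambda_j\mathsf s_j\big)\\
&\qquad+\int_\cE\big(\mathsf f^\top(\Pi+\tilde\Lambda)\mathsf f+\mathsf f^\top\tilde\Lambda+\tilde\Lambda\mathsf f\big)d\nu\Big\}dt-\sum_j\Lambda_jdW_j-\int_\cE\tilde\Lambda\,\dN,\\
\Pi_T&=D^2_x\ip{\gamma_T}{\phi(x)}\big|_{x=\bar X_T}.
\end{aligned}\right.
\end{equation}
It is linear, with bounded coefficients and square-integrable data. So it has a unique square-integrable solution \cite{TL}, which is symmetric.

\begin{mylem}\label{lin}
Let {\bf(H3)} hold. Then $m=p^\top\gamma$, and the $j$th column of $r-p^\top H_z$ is $q_j^\top\gamma$. Let $W'$ be a Brownian motion independent of $(W,N)$, let $B$ be bounded and $\mathscr P$-measurable, and let
\begin{equation}\label{xi}
d\xi=\mathsf b\xi\,dt+\sum_j\mathsf s_j\xi\,dW_j+\int_\cE\mathsf f\xi\,\dN+B\,dW',\qquad\xi_0=0 .
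\end{equation}
Then $\sup_t|\xi_t|$ has moments of all orders, and
\begin{gather}
d(p\xi)=-\mathsf g\xi\,dt+\sum_jK_{1,j}\xi\,dW_j+\int_\cE K_2\xi\,\dN+pB\,dW',\label{pxi}\\
\E\ip{\Pi_T\xi_T}{\xi_T}+\E\int_0^T\ip{\mathsf H\xi}{\xi}dt=\E\int_0^T\ip{\Pi B}{B}dt.\label{Pxi}
\end{gather}
\end{mylem}

The verification is in the Appendix. We now describe the objects with which the optimal action is compared. Fix $(t,\omega)$. For $(a,z,\tilde z)\in\mathbb U\times\R^{l\times d}\times L^2(\nu;\R^l)$ write
\[
\Psi^*=(b^*,g^*,\sigma^*,f^*)=\Psi\big(t,(\bar X_{t-},\bar Y_{t-},z,\tilde z),a\big).
\]
We call $(a,z,\tilde z)$ a {\it competitor} if
\begin{equation}\label{land}
\big(t,\bar X_{t-}+f^*(e),\bar Y_{t-}+\tilde z(e)\big)\in\cA\quad\text{for $\nu$-a.e. }e .
\end{equation}
By Lemma \ref{cont}(1) and the compensation formula, for a.e. $(t,\omega)$ this holds automatically when the jumps are unchanged, that is, when $(f^*,\tilde z)=(\bar f,\Zb)$. For $A\in\R^{d\times d}$ put $B=\sigma^*-\bar\sigma A$ and
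\begin{align}
\delta\mathcal L&=\Big\langle\gamma,\ g^*-\bar g+\int_\cE(\tilde z-\Zb)d\nu\Big\rangle+\Big\langle m,\ b^*-\bar b-\int_\cE(f^*-\bar f)d\nu\Big\rangle,\label{dL}\\
\mathcal G&=\delta\mathcal L+\tfrac12\ip M{AA^\top-I}+\ip{(r-p^\top H_z)A}{B}+\tfrac12\ip{\Pi B}{B}.\label{G}
\end{align}
We say that $A$ {\it matches} the competitor if
\begin{equation}\label{match}
z=\bar ZA+pB,\qquad\text{and either $B=0$ or {\bf(H3)} holds.}
\end{equation}
When $B=0$, the terms containing $p$ or $\Pi$ are absent from \eqref{G} and \eqref{match}.

The second variation is the central step.

\begin{mylem}\label{recouple}
Let $G\in\mathscr P$. On $G$, let $(a,z,\tilde z)$ be a predictable competitor and $A$ a predictable matching matrix. Suppose that $|A|,|z|,|\tilde z|,|\Psi^*|,|\bar\theta|$ and $|\bar\Psi|$ are bounded on $G$. Then $\E\int_0^T1_G\,\mathcal G\,dt\geqslant0$.
\end{mylem}

\begin{proof}
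Set $B=0$ off $G$. Extend the space by an independent Brownian motion $W'$, and by independent uniform labels in $(0,1)$ attached to the atoms of $N$. Under {\bf(H3)} let $\xi$ solve \eqref{xi}. Without {\bf(H3)} we have $B=0$; then put $\xi=0$ and omit all terms containing $\xi$ or $B$.

{\it Step 1: the noise.} For small $\lambda$ let $N^1$ consist of the atoms with label at most $\lambda$, and let $N^0=N-N^1$. Use the filtration of $(W,W',N^0,N^1)$. Let $\tau$ be the first jump time of $N^1$ that lies in $G$, with $\tau=\infty$ if there is none. Almost surely $\tau\neq T$, and $\tau=\infty$ for all sufficiently small $\lambda$. Put $G_\lambda=G\cap\{t\leqslant\tau\}$, and replace $A$ by $I$ off $G_\lambda$. Define $(W^0,W^1)$ by the orthogonal transformation
\[
\begin{pmatrix}dW\\ dW'\end{pmatrix}=
\begin{pmatrix}(I-\lambda AA^\top)^{1/2}&\sqrt\lambda\,A\\-\sqrt\lambda\,A^\top&(I-\lambda A^\top A)^{1/2}\end{pmatrix}
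\begin{pmatrix}dW^0\\ dW^1\end{pmatrix}.
\]
For matrices $h,h'$ with $d$ columns we have $h\,dW+\sqrt\lambda\,h'dW'=\sum_i\sqrt{\lambda_i}\,\mathsf T_i(h,h')dW^i$, where
\[
\mathsf T_0(h,h')=\frac{h(I-\lambda AA^\top)^{1/2}-\lambda h'A^\top}{\sqrt{1-\lambda}},\qquad \mathsf T_1(h,h')=hA+h'(I-\lambda A^\top A)^{1/2}.
\]
Off $G_\lambda$ we have $\mathsf T_i(h,0)=h$. On $G_\lambda$,
\begin{equation}\label{T}
\begin{aligned}
\mathsf T_0(h,h')&=h+\lambda\big\{\tfrac12h(I-AA^\top)-h'A^\top\big\}+O\big(\lambda^2(|h|+|h'|)\big),\\
\mathsf T_1(h,h')&=hA+h'+O(\lambda|h'|).
\end{aligned}
\end{equation}

{\it Step 2: the mixed system.} Let $\check X=\bar X+\sqrt\lambda\,\xi$ and $\check Y=\bar Y+\sqrt\lambda\,p\xi$. By \eqref{xi} and \eqref{pxi}, this pair has the form \eqref{trial} with
\[
\check\theta=(\check X,\check Y,\check Z,\check{\tilde Z})=\bar\theta+\sqrt\lambda\,\Xi\xi,\qquad
\check\chi=(\check\alpha,\check\beta,\check\Sigma,\check\Phi)=\bar\Psi+\sqrt\lambda\,D\bar\Psi\,\Xi\xi,
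\]
apart from the additional terms $\sqrt\lambda\,B\,dW'$ in $d\check X$ and $\sqrt\lambda\,pB\,dW'$ in $d\check Y$.

On $\{t\leqslant\tau\}\setminus G$ give both regimes these coefficients and the action $\bar a$. On $G_\lambda$ take $a^0=\bar a$, $a^1=a$, and
\begin{gather*}
\Sigma^i=\mathsf T_i(\check\Sigma,B),\qquad Z^i=\mathsf T_i(\check Z,pB),\qquad (\Phi^0,\tilde Z^0)=(\check\Phi,\check{\tilde Z}),\\
(\Phi^1,\tilde Z^1)=(f^*-\sqrt\lambda\,\xi,\ \tilde z-\sqrt\lambda\,p\xi),\qquad(\alpha^1,\beta^1)=(b^*,g^*).
\end{gather*}
Determine the remaining drifts from
\begin{equation}\label{drift}
\lambda_0\alpha^0+\lambda b^*=\check\alpha+\lambda\int_\cE(\Phi^1-\Phi^0)d\nu,\qquad
\lambda_0\beta^0+\lambda g^*=\check\beta-\lambda\int_\cE(\tilde Z^1-\tilde Z^0)d\nu .
\end{equation}
Start from $(x_0,\bar Y_0)$. Up to time $\tau$ these choices give
\[
d(X,Y)=d(\check X,\check Y)+1_G\int_\cE(\Phi^1-\Phi^0,\tilde Z^1-\tilde Z^0)N^1(de,dt).
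\]
Thus $(X,Y)=(\check X,\check Y)$ before $\tau$. If $\tau<T$ and $e$ is the mark at $\tau$, then
\[
(X_\tau,Y_\tau)=(\bar X_{\tau-}+f^*(e),\bar Y_{\tau-}+\tilde z(e)).
\]
By the compensation formula and \eqref{land}, this vector is square integrable and $(\tau,X_\tau,Y_\tau)\in\cA$ a.s. After $\tau$ use, in both regimes, the continuation of Lemma \ref{cont}(2) with $\epsilon=\lambda^4$.

The dual process is $(\gamma,m)$ on all of $[0,T]$. Its Brownian coefficients in regime $i$ are $\mathsf T_i(H_z,0)$ and $\mathsf T_i(r,0)$, and its other coefficients are those of \eqref{adjoint}. All the hypotheses of Lemma \ref{var}, with $\epsilon=\lambda$, are now clear except for $\|R\|=O(\lambda)$.

{\it Step 3: the residuals.} Let $\check R=\Psi(t,\check\theta,\bar a)-\check\chi$. By Taylor's formula, and because $K_2$ is bounded in $e$,
\begin{equation}\label{Rcheck}
|\check R|\leqslant C\lambda|\xi|^2,\qquad \ip{\bar\eta}{\check R}/\lambda\to\tfrac12\ip{\mathsf H\xi}{\xi}\quad\text{pointwise}.
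\end{equation}
On $\{t\leqslant\tau\}\setminus G$ both residuals equal $\check R$.

Consider $G_\lambda$. Since $z=\bar ZA+pB$ and $\sigma^*=\bar\sigma A+B$, \eqref{T} yields
\[
|\theta^1-(\bar X,\bar Y,z,\tilde z)|+|\chi^1-\Psi^*|\leqslant C\sqrt\lambda(1+|\xi|).
\]
Hence $|R^1|\leqslant C\sqrt\lambda(1+|\xi|^2)$ on all of $\{t\leqslant\tau\}$. Regime $1$ has weight $\lambda$, so on this set it contributes $O(\lambda^2)$ to $\|R\|^2$ and $O(\lambda^{3/2})$ to $\mathcal D$.

In regime $0$ on $G_\lambda$, the point $\theta^0$ differs from $\check\theta$ only in its $z$-component, and
\[
R^0=\check R+\big\{\Psi(t,\theta^0,\bar a)-\Psi(t,\check\theta,\bar a)\big\}-(\chi^0-\check\chi).
\]
By \eqref{T} and \eqref{drift}, the following quotients are bounded by $C(1+|\xi|)$ and converge pointwise:
\begin{align*}
\frac{Z^0-\check Z}{\lambda}&\to\tfrac12\bar Z(I-AA^\top)-pBA^\top,&
\frac{\check\alpha-\alpha^0}{\lambda}&\to b^*-\bar b-\int_\cE(f^*-\bar f)d\nu,\\
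\frac{\Sigma^0-\check\Sigma}{\lambda}&\to\tfrac12\bar\sigma(I-AA^\top)-BA^\top,&
\frac{\check\beta-\beta^0}{\lambda}&\to g^*-\bar g+\int_\cE(\tilde z-\Zb)d\nu .
\end{align*}
The first limit on the left is paired with $H_z$, by continuity of $\nabla_\theta H$. The second is paired with $-r$. Their sum is $\frac12\ip M{AA^\top-I}+\ip{(r-p^\top H_z)A}{B}$. The limits on the right are paired with $m$ and $\gamma$, and give $\delta\mathcal L$. Consequently $|R^0|\leqslant C\lambda(1+|\xi|^2)$ on $\{t\leqslant\tau\}$, and a.e.
\[
1_{\{t\leqslant\tau\}}\ip{\eta^0}{R^0}/\lambda\to\tfrac12\ip{\mathsf H\xi}{\xi}+1_G\big(\mathcal G-\tfrac12\ip{\Pi B}{B}\big).
\]
On $\{\tau=\infty\}$, the identity $p_T=\phi_x(\bar X_T)$ gives $|R_\phi|\leqslant C\lambda|\xi_T|^2$ and $\ip{\gamma_T}{R_\phi}/\lambda\to\frac12\ip{\Pi_T\xi_T}{\xi_T}$. The continuation contributes at most $\lambda^4$ to $\|R\|^2$, and $O(\lambda^2)$ to $\mathcal D$.

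Therefore $\|R\|=O(\lambda)$. By dominated convergence and \eqref{Pxi}, $\mathcal D/\lambda\to\E\int_0^T1_G\mathcal G\,dt$. Lemma \ref{var} completes the proof.
\end{proof}

The third variation changes the control on a small set of marks. Let $\cE_c=\{e:\nu(\{e\})=0\}$. For $(t,\omega,e)$ and $(u,\zeta)\in\mathbf U\times\R^l$ put $f^\circ=f(t,\bar X_{t-},\bar Y_{t-},\bar Z_t,\zeta,u,e)$. Call $(u,\zeta)$ an {\it attainable jump} if $(t,\bar X_{t-}+f^\circ,\bar Y_{t-}+\zeta)\in\cA$, and let
\begin{equation}\label{Jdef}
\mathcal J=\ip{\gamma+H_\nu}{\zeta-\Zb(e)}-\ip{m}{f^\circ-\bar f(e)} .
\end{equation}

\begin{mylem}\label{marks}
Let $G\in\mathscr P\otimes\mathscr B(\cE_c)$, and let $(u,\zeta)$ be a predictable attainable jump on $G$. If $u,\zeta,f^\circ,\bar f(e)$ and $\Zb(e)$ are bounded on $G$, then $\mathcal I\triangleq\E\int_0^T\!\int_\cE1_G\,\mathcal J\,d\nu\,dt\geqslant0$.
\end{mylem}

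\begin{proof}
Let $\epsilon=1/j$ and divide $\cE_c$ into $j$ sets of equal measure. For one of them, the part $G_\epsilon$ of $G$ with marks in that set satisfies $\E\int\!\!\int1_{G_\epsilon}\mathcal J\,d\nu\,dt\leqslant\epsilon\mathcal I$. Let $\tau$ be the time of the first atom of $N$ in $G_\epsilon$. Then $\Pb(\tau\leqslant T)\leqslant\epsilon T\nu(\cE)$. The processes
\[
I_f=\int_\cE1_{G_\epsilon}(f^\circ-\bar f)d\nu,\qquad I_\zeta=\int_\cE1_{G_\epsilon}(\zeta-\Zb)d\nu
\]
are bounded by $C\epsilon$.

Up to $\tau$, replace $(\bar w,\bar f,\Zb)$ by $(u,f^\circ,\zeta)$ on $G_\epsilon$. Keep $\bar v,\bar\sigma,\bar Z$, and take $\alpha=\bar b+I_f$ and $\beta=\bar g-I_\zeta$. The resulting trial pair equals $(\bar X,\bar Y)$ before $\tau$ and jumps into $\cA$ at $\tau$. Continue it by Lemma \ref{cont}(2) with squared residual at most $\epsilon^4$. Use \eqref{adjoint} as the dual pair.

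Up to $\tau$ the $f$-component of the residual is zero, and the argument $\tilde z^\nu$ of $b,g,\sigma$ has moved by $I_\zeta$. On $\{\tau=\infty\}$ we have $R_\phi=0$. Hence $\|R\|=O(\epsilon)$, and dominated convergence gives
\[
\mathcal D=\E\int_0^T\big(\ip{\gamma+H_\nu}{I_\zeta}-\ip m{I_f}\big)dt+o(\epsilon)\leqslant\epsilon\mathcal I+o(\epsilon).
\]
Up to $\tau$ we also have $\varrho(a,\bar a)+|\theta-\bar\theta|^2\leqslant C\epsilon$. So Lemma \ref{var} applies with weight $0$.
\end{proof}

We arrive at the main result.

\begin{mythm}[General maximum principle]\label{main}
Let $\nu$ be finite and let {\bf(H1)--(H2)} hold. Let $\bar a$ be optimal and let $(m,\gamma,r,\tilde r)$ solve \eqref{adjoint}. With $M$ and $\delta\mathcal L$ as in \eqref{M} and \eqref{dL}, the following hold outside one $dt\otimes d\Pb$-null set.

{\rm(i)} $\bar Z^\top\gamma=\bar\sigma^\top m$, and $M$ is symmetric.

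{\rm(ii)} For every competitor and every $A\in\R^{d\times d}$ with $\sigma^*=\bar\sigma A$ and $z=\bar ZA$,
\begin{equation}\label{mp1}
\delta\mathcal L+\tfrac12\ip{M}{AA^\top-I}\geqslant0 .
\end{equation}

{\rm(iii)} Suppose that {\bf(H3)} also holds. For every competitor and every $A\in\R^{d\times d}$ with $z=\bar ZA+pB$, where $B=\sigma^*-\bar\sigma A$,
\begin{equation}\label{mp2}
\delta\mathcal L+\tfrac12\ip{M}{AA^\top-I}+\ip{(r-p^\top H_z)A}{B}+\tfrac12\ip{\Pi B}{B}\geqslant0 .
\end{equation}

{\rm(iv)} For $\nu$-a.e. $e\in\cE_c$ and every attainable jump $(u,\zeta)$,
\begin{equation}\label{mp3}
\ip{\gamma+H_\nu}{\zeta}-\ip m{f^\circ}\geqslant\ip{\gamma+H_\nu}{\Zb(e)}-\ip m{\bar f(e)} .
\end{equation}

Moreover, almost surely, \eqref{mp3} holds for all attainable jumps at every atom $(t,e)=(T_j,e_j)$ of $N$ with $e_j\in\cE_c$.
\end{mythm}

\begin{proof}
Part (i) is Lemma \ref{sym}. For (ii) or (iii), consider the set of $(t,\omega,a,z,\tilde z,A)$ which satisfy the stated constraints and violate the inequality. Since $\cA$ is Borel, this set is measurable for the product of $\mathscr P$ and the Borel $\sigma$-field. We use the projection and selection theorems \cite[Theorems III.22 and III.23]{CV}: the projection of such a set is measurable for the completed $\sigma$-field, and on it there is a measurable selection.

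If the projection had positive measure, we would obtain $G\in\mathscr P$ of positive measure and a predictable selection with $\mathcal G<0$ on $G$. After shrinking $G$, the bounds required in Lemma \ref{recouple} hold, and that lemma gives a contradiction. The same argument on $[0,T]\times\Omega\times\cE_c$, with Lemma \ref{marks}, proves (iv). The last assertion follows from the compensation formula.
\end{proof}

For a scalar backward component the matrix $A$ can be eliminated. Let $l=1$. On $\{\gamma\neq0\}$ define
\[
p=m^\top/\gamma\in\R^{1\times n},\qquad q=(r-p^\top H_z)/\gamma\in\R^{n\times d},\qquad \Gamma=(\bar\sigma^+)^\top\bar\sigma^\top q\,\bar\sigma^+ .
\]
Under {\bf(H3)}, Lemma \ref{lin} shows that this $p$ is the process in \eqref{riccati} and that $q$ has columns $q_j^\top$. Write $\delta\sigma=\sigma^*-\bar\sigma$.

\begin{mycor}\label{scalar}
In Theorem \ref{main}, let $l=1$. Then a.e. on $\{\gamma\ne0\}$ we have $\bar Z=p\bar\sigma$, the matrix $\bar\sigma^\top q$ is symmetric, and the following hold for every competitor with $z=p\sigma^*$.

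{\rm(1)} If the range of $\sigma^*$ lies in that of $\bar\sigma$, in particular if $\bar\sigma$ has rank $n$, then
\begin{equation}\label{bell}
\delta\mathcal L+\frac\gamma2\ip{\Gamma}{\sigma^*\sigma^{*\top}-\bar\sigma\bar\sigma^\top}\geqslant0 .
\end{equation}

{\rm(2)} Let {\bf(H3)} hold, and put $P=\Pi/\gamma$, $D=P\bar\sigma-q$ and $S=\bar\sigma^\top D$. Then $\gamma S$ is symmetric and positive semidefinite, the columns of $D^\top\delta\sigma$ lie in the range of $S$, and
\begin{equation}\label{sharp}
\delta\mathcal L+\gamma\ip q{\delta\sigma}+\frac\gamma2\ip{P\delta\sigma}{\delta\sigma}\ \geqslant\ \frac\gamma2\ip{S^+D^\top\delta\sigma}{D^\top\delta\sigma}\ \geqslant\ 0 .
\end{equation}
\end{mycor}

\begin{proof}
Part (i) of the theorem gives $\bar Z=p\bar\sigma$. Hence $M=\gamma\bar\sigma^\top q$, and this matrix is symmetric. The constraint $z=\bar ZA+pB$ becomes $z=p\sigma^*$ for every $A$.

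For (1), take $A=\bar\sigma^+\sigma^*$, so that $B=0$. The range of the symmetric matrix $\bar\sigma^\top q$ lies in that of $\bar\sigma^\top$, onto which $\bar\sigma^+\bar\sigma$ projects. Therefore $\bar\sigma^\top q=\bar\sigma^\top\Gamma\bar\sigma$, and \eqref{mp1} is \eqref{bell}.

For (2), write $A=I+E$, so that $B=\delta\sigma-\bar\sigma E$. By the symmetry of $\bar\sigma^\top q$, \eqref{mp2} becomes
\[
\delta\mathcal L+\gamma\Big(\ip q{\delta\sigma}+\tfrac12\ip{P\delta\sigma}{\delta\sigma}-\ip{D^\top\delta\sigma}{E}+\tfrac12\ip{SE}{E}\Big)\geqslant0\quad\text{for all }E\in\R^{d\times d}.
\]
The competitor $(\bar a,\bar Z,\Zb)$ gives $\gamma S\geqslant0$. For a general competitor, boundedness from below in $E$ gives the range condition. The choice $E=S^+D^\top\delta\sigma$ gives \eqref{sharp}.
\end{proof}

To use \eqref{mp3} one need not know all of $\cA$; any part of it gives a necessary condition. The optimal trajectory itself supplies such a part, because a jump with mark $e$ may imitate the optimal jump with another mark $e'$.

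\begin{mycor}\label{exchange}
Under the assumptions of Theorem \ref{main}, for a.e. $(t,\omega)$ and $\nu\otimes\nu$-a.e. $(e,e')\in\cE_c\times\cE$ the following holds. If $f(t,\bar X,\bar Y,\bar Z,\Zb(e'),u,e)=\bar f(e')$ for some $u\in\mathbf U$, then
\[
\ip{\gamma+H_\nu}{\Zb(e')-\Zb(e)}\geqslant\ip m{\bar f(e')-\bar f(e)} .
\]
\end{mycor}

\begin{proof}
The optimal jumps satisfy \eqref{land}, so $(u,\Zb(e'))$ is an attainable jump at $e$. Apply \eqref{mp3}.
\end{proof}

\begin{myrem}\label{compare}
Consider the setting of \cite{WSS}, where $n=l=d=1$ and $f$ does not depend on $z$. Take $A=1$, $a=(u,\bar w)$, $\tilde z=\Zb$ and $z=\bar Z+\Delta$, where $\Delta=p\,\delta\sigma$ is the algebraic equation of that paper. The jumps are unchanged, so this is a competitor. Inequality \eqref{mp2} reads
\begin{equation}\label{old}
\gamma\big\{g^*-\bar g+p(b^*-\bar b)+q\,\delta\sigma\big\}+\tfrac12\Pi(\delta\sigma)^2\geqslant0 .
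\end{equation}
To compare notation, put $\hat H=g+pb+q\sigma$. As in \cite{WSS}, suppose that the denominators below are bounded away from zero. By Lemma \ref{lin}, $d\gamma=\gamma\big(h_0dt+h_1dW+\int_\cE h_2\,\dN\big)$, where
\[
h_1=\frac{\hat H_z}{1-p\sigma_z},\qquad h_2=\frac{\hat H_{\tilde z}+p\sigma_{\tilde z}h_1+\tilde qf_{\tilde z}}{1-(p+\tilde q)f_{\tilde z}},
\]
and $h_0=\hat H_y+p\sigma_yh_1+\int_\cE f_y(\tilde q+(p+\tilde q)h_2)d\nu$. It\^o's formula then shows that $\gamma P$ solves \eqref{second}, where $P$ is the second-order adjoint process of \cite{WSS}. (We read its equation with $H_yP$ in place of $H_y$, as in \cite{HJX}, with $K_2(e)$ in the derivatives of $f$, and with only the terms depending on $e$ integrated against $\nu$.) So \eqref{old} is the inequality of \cite[Theorem 3.1]{WSS} multiplied by $\gamma$. Where $\gamma>0$ and $\bar\sigma\ne0$, \eqref{sharp} replaces $P$ by $q/\bar\sigma\leqslant P$, and by \eqref{bell} the resulting inequality holds without {\bf(H3)}. Where $\gamma\neq0$ and $\bar\sigma=0$, Corollary \ref{scalar}(2) adds the condition $q\,\delta\sigma=0$.

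The proof in \cite{WSS} removes the factor $\gamma$ by using $\gamma>0$. We keep it, since positivity requires $h_2>-1$, which weak coupling does not ensure. For example, let $\nu(\cE)=1$, $b=f=g=0$, $\sigma=1+\epsilon\tilde z^\nu$ and $\phi(x)=j^{-1}\sin jx$. Then $\Zb=0$ and $h_2=\epsilon q=-\epsilon je^{-j^2(T-t)/2}\sin j\bar X_t$. If $\epsilon j>1$, then $\gamma$ becomes negative with positive probability, although the Lipschitz constants do not depend on $j$.
\end{myrem}

\begin{myrem}\label{vector}
For $l>1$ the optimal $\bar Y$ need not be a function of $(t,\bar X)$, and $A$ enters \eqref{mp1} nonlinearly through $z$. Take $l=2$, $d=1$, $c=(1,0)$, $\mathbf U=\R$, $b=\sigma=f=\phi=0$ and $g=(1-\cos(z_2-T+t),\,u)$. The control $\bar u=W$ has cost zero and is optimal. Here $\bar X$ is constant, while the second component of $\bar Y_t$ is $(T-t)W_t$.
\end{myrem}

\begin{myrem}\label{pred}
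Only Lemma \ref{marks} uses the freedom to change $w$ mark by mark. Parts (i)--(iii) therefore hold, with the same proofs, for predictable controls: replace $\mathbb U$ by $\{(v,v):v\in\mathbf U\}$ throughout, including in the definition of $\cA$. By the proof of Lemma \ref{cont}(1), $\cA$ contains the graph of the frozen-control cost field whenever this field is right-continuous in $t$ and continuous in $x$. For a forward problem, taking $A=I$ and reading $\tilde z$ from that field turns \eqref{mp2} into the condition of \cite[(1.4)]{MMT}. Thus we recover that condition for deterministic data satisfying {\bf(H1)} and {\bf(H3)}. The random coefficients and quadratic costs allowed in \cite{MMT} are not covered.
\end{myrem}

Both examples below have $n=l=d=1$ and satisfy the assumptions of \cite{WSS}. In each, a control passes the earlier tests and is excluded by ours.

\begin{myexa}
Let $\mathbf U=\R\times\{1,2\}$, $b=f=\phi=0$, $\sigma=u_2$ and
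\[
g=1-\cos(x-u_1)-\tfrac14(T-t)(u_2-1).
\]
Consider $\bar u_t=(x_0+W_t,1)$, which has cost $0$. Then $\gamma=1$, $p=q=0$ and $P=T-t$. The inequality of \cite{WSS} is here that of Peng, and also that of \cite{MMT}. It reads
\[
1-\cos(\bar X_t-u_1)+\tfrac14(T-t)(u_2-1)\geqslant0,
\]
which is true for all $u\in\mathbf U$. But \eqref{bell} with $u=(\bar X_t,2)$ requires $-\frac14(T-t)\geqslant0$, which is false. Indeed, the control $(x_0+2W_t,2)$ has cost $-T^2/8$.
\end{myexa}

\begin{myexa}
Let $\nu$ be Lebesgue measure on $[0,1]$ and $\mathbf U=\R\times\{0,\pi\}$. Let $x_0=0$, $b=\pi/2$, $\sigma=\phi=0$, $f=u_2$ and
\[
g=1-\cos(x-u_1)+\tfrac12\cos x .
\]
Take $\bar u_1=\bar X_{t-}$, and take $\bar u_2=\pi$ exactly at the jumps with mark $e>1/2$. Then $\bar X/\pi$ is a Poisson process of rate $1/2$. With $\psi(t)=1-e^{-(T-t)}$ we find
\[
\bar Y_t=\tfrac12\psi(t)\cos\bar X_t,\qquad \Zb_t(e)=-\psi(t)\cos\bar X_{t-}\,1_{\{e>1/2\}},\qquad\gamma=1,\qquad m=H_\nu=0 .
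\]
The inequality of \cite{WSS} reduces to $1-\cos(\bar X_t-u_1)\geqslant0$ and holds. Suppose a jump at $t<T$ is changed by $\pm\pi$ and the control process is afterwards kept frozen. The remaining cost then increases by $2(T-t)-\psi(t)\cos\bar X_t>0$. So \eqref{mp3} also holds if it is tested only on the frozen-control field. However, each mark can imitate every other one, and Corollary \ref{exchange} would force $\Zb_t(e)$ to be constant in $e$. Hence $\bar u$ is not optimal.
\end{myexa}

\section{Concluding remarks}

Recoupling the noise gives necessary conditions for fully coupled FBSDEPs, both between the jumps and at the jumps, under $C^1$ regularity and $L^2$ well-posedness. Second derivatives and bounded adjoint processes are needed only for the part $B=\sigma^*-\bar\sigma A$ of a variation that the optimal diffusion does not reproduce.

Some restrictions remain. Deterministic coefficients are essential: with $b=\sigma=f=g=0$ and the random terminal value $Y_T=W_T$, identity (i) fails. Jumps with atomic marks are covered by the integrated conditions \eqref{mp1} and \eqref{mp2}, but not by the pointwise condition \eqref{mp3}. We have not treated infinite jump measures, and we do not claim that the conditions are sufficient.

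\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proof of Lemma \ref{cont}}

(1) Fix $t\in[s,T)$. Write the control and the solution as measurable functionals of the noise, and freeze the noise on $[0,t]$. The later increments are independent of $\mathcal F_t$, and the coefficients do not depend on $\omega$. So, for almost every frozen path, we obtain an admissible control and a square-integrable solution on $[t,T]$ with the deterministic initial value $(X_t,Y_t)(\omega)$. Thus $(t,X_t,Y_t)\in\cA^0$ a.s. This holds simultaneously for all rational $t$. Right continuity and \eqref{att} give the claim.

(2) Fix $\delta\in(0,1)$. By Lindel\"of's theorem, $\cA$ is covered by countably many sets $(s_j-\delta,s_j)\times B_\delta(x_j,y_j)$ with $(s_j,x_j,y_j)\in\cA^0$. Choose a control and a solution for each of these points. Let $\Omega_j$ be the part of $\{\tau<T\}$ on which the $j$th set is the first that contains $(\tau,S)$. On $\Omega_j$ we have $\tau<s_j$, so this event is measurable at time $s_j$.

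Fix $j_0$. On $\Omega_j$ with $j\leqslant j_0$, keep $(X,Y)=S$ and use the action $a_0$ until $s_j$. Afterwards use the control and the increments of the $j$th solution. On $\Omega_j$ with $j>j_0$, keep $(X,Y)=S$ and use $a_0$ until $T$. While the pair is constant, its residuals are at most $C(1+|S|)$. While it follows the $j$th solution, it differs from that solution by a vector of norm less than $\delta$, so its residuals are at most $C\delta$. The expectation in the lemma is thus bounded by
\[
C\delta\,\E(1+|S|^2)+C\sum_{j>j_0}\E\big[(1+|S|^2)1_{\Omega_j}\big].
\]
Choose $\delta$ small and then $j_0$ large. \qed

\subsection*{A.2\quad Proof of Proposition \ref{wp}}

Let $\Delta$ denote the difference between the solution and the trial pair.

(1) Let $L_0$ bound the derivatives in question. Given square-integrable $(y,z,\tilde z)$, insert them in the forward equation, solve it, and then solve the backward equation. By the standard $L^2$-estimates for these two equations \cite{TL}, the resulting map is Lipschitz in $L^2(dt\otimes d\Pb)$ with constant $CL_0$. For small $L_0$ it has a fixed point. Put $Q=\E\int_0^T|(\Delta Y,\Delta Z,\Delta\tilde Z)|^2dt$. The same estimates give
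\[
\E\sup_t|\Delta X_t|^2\leqslant C(L_0^2Q+\|R\|^2),\qquad Q\leqslant C\big(\E\sup_t|\Delta X_t|^2+\|R\|^2\big),
\]
and \eqref{stab} follows for small $L_0$.

(2) Existence for Lipschitz coefficients under this monotonicity condition is due to Wu \cite{Wu99}. Let $Q$ now be the left side of \eqref{stab}. It\^o's formula for $\ip{\Delta X}{\Delta Y}$ gives $\mu Q\leqslant\|R\|Q^{1/2}$. So $C_0=\mu^{-2}$ works. \qed

\subsection*{A.3\quad Proof of Proposition \ref{basic}}

{\it Step 1: weight zero.} Predictable processes are, up to null sets, nonanticipating functionals of the noise. We may therefore work on the original space. Since $\|R\|<\infty$, the action $a$ is admissible. Put $\Delta=\theta^a-\theta$. The difference between the solution and the trial pair has coefficients $\Psi(t,\theta+\Delta,a)-\Psi(t,\theta,a)+R$, and $\Delta Y_T=\phi(X_T+\Delta X_T)-\phi(X_T)+R_\phi$. By \eqref{ito},
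\begin{align*}
J(a)-\ip c{Y_0}=\mathcal D&+\E\big[\ip{\gamma_T}{\phi(X_T+\Delta X_T)-\phi(X_T)}-\ip{m_T}{\Delta X_T}\big]\\
&+\E\int_0^T\big\{H(t,\theta+\Delta,a,\eta)-H(t,\theta,a,\eta)-\ip\ell\Delta\big\}dt .
\end{align*}
The definitions of $\phi^\kappa$ and $H^\kappa$, together with \eqref{stab}, give \eqref{basicineq}.

{\it Step 2: removing the action.} Write $S=(X,Y,\gamma,m)$, and let $\varkappa$ collect all the coefficients in \eqref{trial} and \eqref{dual}. The pair $s=(S,\varkappa)$ lies in a separable Hilbert space and determines $\theta,\chi,\eta,\ell$. Define
\begin{gather*}
F(t,s,a)=\ip\eta R+\kappa C_0|R|^2+H^\kappa,\qquad F_*(t,s)=\inf_{a\in\mathbb U}F(t,s,a),\\
F_\phi(S)=\ip\gamma{R_\phi}+\kappa C_0|R_\phi|^2+\phi^\kappa .
\end{gather*}
The function $F$ is Borel, and continuous in $s$. Hence $F_*$ is upper semicontinuous in $s$. Moreover,
\begin{equation}\label{growth}
-|\eta|^2/(4\kappa C_0)\leqslant F_*(t,s)\leqslant F(t,s,a_0)\leqslant C(1+|s|^2).
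\end{equation}
The function $F_\phi$ is continuous and has quadratic growth.

The partial infimum of a Borel function on a product of standard Borel spaces is universally measurable. Where it is finite, it has universally measurable $\epsilon$-minimizers \cite[Propositions 7.47 and 7.50]{BS}. Given a trial pair and a dual pair, we thus find a predictable $a$ with $F(t,s_t,a_t)\leqslant F_*(t,s_t)+\epsilon$ a.e. By \eqref{growth} and $H^\kappa\geqslant0$, its residual is square integrable. Step 1 and $\epsilon\to0$ give
\begin{equation}\label{free}
\inf J\leqslant\ip c{Y_0}+\E F_\phi(S_T)+\E\int_0^TF_*(t,S_t,\varkappa_t)dt .
\end{equation}
Since $F_*\leqslant F$, it remains to prove for mixed systems that
\begin{equation}\label{freemix}
\inf J\leqslant\ip c{Y_0}+\E F_\phi(S_T)+\sum_i\lambda_i\,\E\int_0^TF_*(t,S_t,\varkappa^i_t)dt .
\end{equation}

{\it Step 3: reduction to step processes.} Approximate $\varkappa^0,\varkappa^1,O$ in $L^2(dt\otimes d\Pb)$ by bounded predictable step processes on dyadic grids. A Borel nearest-point projection makes the approximations of $O$ orthogonal. By the It\^o isometries, the corresponding processes $S$ converge in $L^2$, uniformly in time. Along a subsequence, the convergence of $(S,\varkappa^i)$ holds a.e. and is dominated in $L^2$. By \eqref{growth}, upper semicontinuity and Fatou's lemma, the upper limit of the right side of \eqref{freemix} is at most its value for the given system. So we may assume that $\varkappa^0,\varkappa^1,O$ are bounded step processes.

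{\it Step 4: chattering.} Refine the grid to cells $(t_j,t_{j+1}]$ of length $\delta$. By L\'evy's theorem $(W^0,W^1)$ is a Brownian motion in the given filtration, and so it is independent of $(N^0,N^1)$. Since $O$ is a step process, $(W,W')$ can be recovered from $(W^0,W^1,N^0,N^1)$ cell by cell. Hence the values of $\varkappa^i$ on a cell are measurable functionals of these four processes on $[0,t_j]$.

We copy the four processes to the original space. Divide each cell into consecutive intervals $I^i_j=(s^i_j,s^i_j+\lambda_i\delta]$, $i=0,1$. For $0\leqslant h\leqslant\delta$ put
\begin{align*}
\hat W^i_{t_j+h}-\hat W^i_{t_j}&=\lambda_i^{-1/2}\big(W_{s^i_j+\lambda_ih}-W_{s^i_j}\big),\\
\hat N^i(de,(t_j,t_j+h])&=N(de,(s^i_j,s^i_j+\lambda_ih]).
\end{align*}
The quadruple $(\hat W^0,\hat W^1,\hat N^0,\hat N^1)$ has the law of $(W^0,W^1,N^0,N^1)$, and its path on $[0,t_j]$ is $\mathcal F_{t_j}$-measurable. The same functionals therefore produce a copy $(\hat S,\hat\varkappa^0,\hat\varkappa^1)$ of $(S,\varkappa^0,\varkappa^1)$.

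Let $S^\delta$ be the process \eqref{trial}, \eqref{dual} which starts from $S_0$ and has coefficients $\hat\varkappa^i$ on $I^i=\bigcup_jI^i_j$. These coefficients are $(\mathcal F_t)$-predictable. By construction $S^\delta=\hat S$ at the grid points. Since the coefficients are bounded, $\E|S_t^\delta-\hat S_t|^2\leqslant C\delta$ for all $t$. Put
\[
\varphi^i_\delta(t)=\E F_*(t,S^\delta_t,\hat\varkappa^i_t),\qquad\varphi^i(t)=\E F_*(t,S_t,\varkappa^i_t).
\]
These functions are uniformly bounded. For each $t$, the pair $(S^\delta_t,\hat\varkappa_t^i)$ converges in law to $(S_t,\varkappa^i_t)$, with uniformly integrable squared norms. By upper semicontinuity and \eqref{growth}, $\limsup_{\delta\to0}\varphi^i_\delta(t)\leqslant\varphi^i(t)$. Now \eqref{free} for $S^\delta$ gives
\[
\inf J\leqslant\ip c{Y_0}+\E F_\phi(S_T)+\sum_i\int_0^T\big\{1_{I^i}\varphi^i+\max(\varphi^i_\delta-\varphi^i,0)\big\}dt .
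\]
As $\delta\to0$, the indicator $1_{I^i}$ converges weakly to $\lambda_i$ in $L^2(0,T)$. The last term vanishes by bounded convergence. This proves \eqref{freemix}. \qed

\subsection*{A.4\quad Proof of Lemma \ref{adj}}

For a trial pair with $X_0=0$, define the linearized residual
\[
\mathcal R=\big(D\bar\Psi\,\theta-\chi,\ \phi_x(\bar X_T)X_T-Y_T\big).
\]
Apply the estimate $|Y^{\bar a}_0-Y_0|\leqslant C\|R\|$ to the pair $(\bar X,\bar Y)+\epsilon(X,Y)$. Divide by $\epsilon$ and let $\epsilon\to0$. Dominated convergence gives $|Y_0|\leqslant C\|\mathcal R\|$. So $\ip c{Y_0}$ is a bounded linear functional of $\mathcal R$. By the Hahn--Banach and Riesz theorems, there are a square-integrable predictable $\bar\eta$ and $\gamma_*\in L^2(\mathcal F_T;\R^l)$ such that, for all these pairs,
\[
\ip c{Y_0}+\E\ip{\gamma_*}{\phi_x(\bar X_T)X_T-Y_T}=\E\int_0^T\big(\ip{\bar\eta}\chi-\ip{\bar\ell}\theta\big)dt,\qquad\bar\ell\triangleq\nabla_\theta H(t,\bar\theta,\bar a,\bar\eta).
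\]
Define a dual pair by \eqref{dual}, with $\ell=\bar\ell$ and $m_T=\phi_x(\bar X_T)^\top\gamma_*$. Martingale representation provides $m,r,\tilde r$. Let $\eta=(m,\gamma,r,\tilde r)$. Subtracting the last display from \eqref{ito}, we get
\[
\E\ip{\gamma_*-\gamma_T}{Y_T}=\E\int_0^T\ip{\eta-\bar\eta}{\chi}dt .
\]
Again by martingale representation, $\chi$ and $Y_T$ can be prescribed arbitrarily. Hence $\eta=\bar\eta$ and $\gamma_T=\gamma_*$, which is \eqref{adjoint}. \qed

\subsection*{A.5\quad Proof of Lemma \ref{lin}}

The moment bound is standard, since \eqref{xi} has bounded coefficients and $\nu$ is finite. By the product rule, the drift of $p\xi$ is
\[
p\,\mathsf b\xi-\Big(\mathsf g+p\,\mathsf b+\sum_jq_j\mathsf s_j+\int_\cE\tilde q\,\mathsf f\,d\nu\Big)\xi+\sum_jq_j\mathsf s_j\xi+\int_\cE\tilde q\,\mathsf f\xi\,d\nu=-\mathsf g\xi .
\]
Its integrands against $W_j$, $\tilde N$ and $W'$ are $(q_j+p\,\mathsf s_j)\xi$, $(\tilde q+(p+\tilde q)\mathsf f)\xi$ and $pB$. This is \eqref{pxi}. Likewise, by \eqref{second}, the drift of $\ip{\Pi\xi}{\xi}$ is $\ip{\Pi B}{B}-\ip{\mathsf H\xi}{\xi}$. The local martingale part is a martingale, because $(\Pi,\Lambda,\tilde\Lambda)$ is square integrable and $\xi$ has all moments. This gives \eqref{Pxi}.

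Finally, solve \eqref{xi} on $[s,T]$ with $B=0$ and a bounded $\mathcal F_s$-measurable initial value $\xi_s$. The process $\ip m\xi-\ip\gamma{p\xi}$ has drift $\ip{\bar\eta}{D\bar\Psi\,\Xi\xi}-\ip{\bar\ell}{\Xi\xi}=0$, and it vanishes at $T$. Hence $\E\ip{m_s-p_s^\top\gamma_s}{\xi_s}=0$, and so $m=p^\top\gamma$. Comparing the Brownian integrands in this identity gives the formula for $r$. \qed

\end{document}
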